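# A Short Proof That Unconstrained Multileaf Collimator Beam-On Time Can Be Minimized in Linear Time

Claude

*Autonomous unpublished manuscript*

In this article, we reprove a theorem of Ahuja and Hamacher on writing a nonnegative $m\times n$ matrix as a nonnegative combination of (0, 1) matrices with consecutive 1's in every row. The theorem says that a combination of least total weight, specified row by row, can be found with $O(nm)$ arithmetic operations, and that the associated one-row flow problem can be solved with $O(n)$ operations. We give each entry a time window whose length is the entry and whose midpoint is half the variation accumulated along its row. The triangle inequality gives the lower bound, and the inequality $|d|\pm d\ge 0$ shows that the windows attain it. The resulting schedule is the classical sweep, and its value is known. Our contribution is only a condensed proof.

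**Keywords:** multileaf collimators; consecutive 1's property; total variation; minimum cost flows; radiation therapy

## 1. INTRODUCTION

A radiation treatment plan prescribes, for each beam direction, a nonnegative $m\times n$ *intensity matrix* $M$. The entry $M_{ij}$ is the time for which cell $(i,j)$ of the beam, called a *bixel*, must be exposed. A *multileaf collimator* controls the exposure by sliding two leaves into each row, one from either side. The open bixels therefore form a *shape matrix*: a (0, 1) matrix in which the 1's of each row, if there are any, are consecutive. When every shape matrix $S^1,\dots,S^L$ is permitted and setup times are ignored, we obtain the *unconstrained minimum beam-on time problem*:

$$\text{minimize } \sum_{k=1}^{L}x_k \quad\text{subject to}\quad \sum_{k=1}^{L}x_kS^k=M,\qquad x\ge 0. \tag{1}$$

Ahuja and Hamacher [1] solve (1) for integer $M$ in $O(nm)$ time. They turn each row into a minimum cost flow problem, solve it in $O(n)$ time by successive shortest paths, and prove a lemma that reassembles the rows. As in [1], we count each arithmetic operation or comparison as one step, and we report a solution by listing the successive openings of each row with their durations. Section 3 shows that some such compact output is necessary.

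Much else is known about (1). The *sweep* of Bortfeld et al. [3] moves all leaves in one direction. Stein et al. [9] and Spirou and Chui [8] describe such motions by the times at which the leaves pass each position. Kamath et al. [7] construct these times position by position and prove them optimal. Engel [4] shows that the optimal value is

$$\max_{i}\ \sum_{j=1}^{n}\max\{0,\,M_{ij}-M_{i,j-1}\},\qquad M_{i0}=0, \tag{2}$$

by repeatedly subtracting shape matrices that lower this quantity. Baatar et al. [2] obtain the same value from a characterization of the feasible decompositions. Engelbeen and Fiorini [5] treat constrained variants using potentials in a network.

The simplest earlier argument known to us combines the sweep's passage times with a count of left leaf positions, and it is the closest to ours. We write the passage times in the symmetric form "variation plus or minus function," familiar from Jordan's decomposition [6]. The optimality proof then treats all rows at once and does not distinguish rises from falls. It needs no residual network, induction, extraction of shape matrices, or reassembly lemma, and it relies on no cited result.

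The saving over [1] is substantial. The saving over the passage-time argument is small and lies in the presentation: the identity $\max\{0,d\}=\frac12(|d|+d)$ translates one argument into the other, and we do not claim a different underlying idea.

## 2. THE TIME WINDOW FORMULATION

We border every matrix with zero columns numbered $0$ and $n+1$. For $0\le j\le n+1$, let

$$C_{ij}=\sum_{h=1}^{j}|M_{ih}-M_{i,h-1}|,\qquad p_{ij}=\frac{C_{ij}-M_{ij}}{2},\qquad q_{ij}=\frac{C_{ij}+M_{ij}}{2}, \tag{3}$$

and let $T=\frac12\max_i C_{i,n+1}$. We call $[p_{ij},q_{ij})$ the *window* of bixel $(i,j)$. Its length is $M_{ij}$.

**Lemma 1.** *Opening each bixel exactly during its window gives an optimal solution of* (1), *of value* $T$.

**Proof.** A bordered row of a shape matrix changes value at most twice. By the triangle inequality, every feasible $x$ satisfies, for every $i$,

$$C_{i,n+1}\le\sum_{k}x_k\sum_{j=1}^{n+1}\bigl|S^k_{ij}-S^k_{i,j-1}\bigr|\le 2\sum_k x_k .$$

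So no solution has value below $T$.

From column $j-1$ to column $j$, the two ends of the window move by $\frac12(|d|\mp d)\ge0$, where $d=M_{ij}-M_{i,j-1}$. Thus $p_{ij}$ and $q_{ij}$ are nondecreasing in $j$, and both run from $0$ to $\frac12C_{i,n+1}\le T$. At any time $t$, the condition $p_{ij}\le t$ holds on a prefix of row $i$, and $t<q_{ij}$ holds on a suffix. The open bixels are those in both, so they are consecutive.

Cut $[0,T)$ at all window ends. On each piece the open bixels form one fixed shape matrix, which we weight by the length of the piece. Bixel $(i,j)$ receives the length $M_{ij}$ of its window, and the weights sum to $T$. ∎

The windows are obtained from running sums in $O(nm)$ time. If $M$ is integral, so are the steps $\frac12(|d|\mp d)$, and hence so are all the weights.

For example, the matrix

$$M=\begin{bmatrix}2&5&1&3\\1&1&4&0\end{bmatrix}\quad\text{has windows}\quad\begin{matrix}[0,2)&[0,5)&[4,5)&[4,7)\\ [0,1)&[0,1)&[0,4)&[4,4)\end{matrix}$$

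and $T=7$. Cutting at $1,2,4,5$ gives

$$M=\begin{bmatrix}1&1&0&0\\1&1&1&0\end{bmatrix}+\begin{bmatrix}1&1&0&0\\0&0&1&0\end{bmatrix}+2\begin{bmatrix}0&1&0&0\\0&0&1&0\end{bmatrix}+\begin{bmatrix}0&1&1&1\\0&0&0&0\end{bmatrix}+2\begin{bmatrix}0&0&0&1\\0&0&0&0\end{bmatrix}.$$

It remains to list the openings of a row, which will also solve the flow problem of [1]. For a nonnegative row $b$ with $b_0=b_{n+1}=0$, that problem (numbered (7) in [1]) has a variable $x_{uv}\ge0$ for each arc $(u,v)$ with $1\le u<v\le n+1$, and reads

$$\text{minimize }\sum_{u<v}x_{uv}\quad\text{subject to}\quad\sum_{v>j}x_{jv}-\sum_{u<j}x_{uj}=b_j-b_{j-1}\quad(1\le j\le n+1). \tag{4}$$

Adding the first $j$ constraints gives $\sum_{u\le j<v}x_{uv}=b_j$, and taking differences recovers them. So (4) is problem (1) for the single row $b$, with $x_{uv}$ the time during which exactly the bixels $u,\dots,v-1$ are open. Only the zero row is missing, and no optimal solution gives it any weight.

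We apply Lemma 1 with $m=1$ and drop the index $i$. The cut points come in two sorted lists, $p$ and $q$, so we need only merge them (Fig. 1). This is in effect the two-pointer scan of [1].

```
algorithm list-openings;
begin
    compute p, q and T from (3);
    t := 0;  u := 1;  v := 1;
    while t < T do
    begin
        while q_u ≤ t do u := u + 1;
        while p_v ≤ t do v := v + 1;
        t' := min{q_u, p_v};
        output x_uv := t' − t;
        t := t';
    end;
end;
```

FIG. 1. Merging the window ends of one row. Variables that are not output are zero.

The pointers never pass $n+1$, because $p_{n+1}=q_{n+1}=T$. At each output, $u$ is the first index with $q_u>t$ and $v$ is the first with $p_v>t$. Hence $[t,t')$ is the next piece in Lemma 1, and its open bixels are $u,\dots,v-1$. Since that solution is optimal, this opening is nonempty, so $u<v$. Every pass after the first advances a pointer. Therefore no arc is repeated, and the running time is $O(n)$.

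For a matrix, the windows of row $i$ depend only on row $i$. Running Figure 1 on each row thus lists the solution of Lemma 1, with a row remaining closed once its list ends. We have established Theorem 1 of [1], in the following form.

**Theorem 1.** *For nonnegative data and unit-cost arithmetic, an optimal flow for* (4), *listed by its nonzero arcs, can be found in* $O(n)$ *time, and an optimal solution of* (1), *listed row by row, can be found in* $O(nm)$ *time. Both solutions are integral when the data are.*

## 3. CONCLUSIONS

We have derived the linear time bound from one formula and one merge. The bound is best possible, because the output determines $M$ and so every entry must be read. Since $q_{i,n+1}$ is the sum of the positive increments in row $i$, Lemma 1 also gives Engel's formula (2).

The compact output in Theorem 1 is not a weakness of this proof. No algorithm can always write out every shape matrix separately within the same bound.

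**Proposition 1.** *For all* $m$ *and* $n$, *there is a nonnegative integer* $m\times n$ *matrix whose decompositions all use at least* $mn$ *shape matrices. Listing the* $m$ *leaf pairs of each then takes* $\Omega(m^2n)$ *steps.*

**Proof.** The sets of fewer than $mn$ shape matrices span finitely many subspaces of $\mathbb R^{m\times n}$, all proper. In a proper subspace, some entry is determined by the others. Each subspace therefore contains at most $H^{mn-1}$ of the $H^{mn}$ matrices with entries in $\{1,\dots,H\}$. For large $H$, some such matrix lies in none of them. ∎

Our proof uses the independence of the rows and the absence of setup costs. Constraints between rows need further arguments [2, 5], and minimizing the number of shape matrices is strongly NP-hard even for one row [2].
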